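\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Round Complexity of\\ Decentralized Nonconvex Finite-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize the maximum of their private $L$-smooth nonconvex functions on $\R^m$ over a network of diameter $D$. Luo, Wang and Liu showed that an $\eps$-stationary point can be reached in $O(\eps^{-3})$ communication rounds. Under the same assumptions on the functions, we give a deterministic method that needs $O(D(L+G\log n)\Delta\eps^{-2})$ rounds, where $\Delta$ bounds the initial gap and $G$ bounds the gradients on a level set. Messages and local memory consist of $O(m)$ numbers, the network may be directed, and no complementarity condition is needed. With restarts, every accumulation point of the outputs is Clarke stationary. We also prove that $\Omega(DL\Delta\eps^{-2})$ rounds are necessary on every network, even for randomized methods with unlimited messages. A second method, with the same message size but more memory, attains this lower bound up to an absolute constant for all small $\eps$.
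\end{abstract}

\section{Introduction}

When a network has to protect its worst-served member, as in fair learning from heterogeneous data, the relevant objective is the largest local loss. This leads to the problem
\begin{equation}\label{opt}
\min_{x\in\R^m}\Bigl\{\Phi(x):=\max_{1\le i\le n}f_i(x)\Bigr\},
\end{equation}
where the smooth, possibly nonconvex function $f_i$ is private to agent $i$. Agents exchange messages with their neighbors in synchronous rounds. They look for an $\eps$-stationary point, that is, a point where some convex combination of the gradients of the $\eps$-near-active functions has norm at most $\eps$.

Luo, Wang and Liu \cite{LWL} proposed a gradient tracking method, APDGT, for \eqref{opt}. They proved that the accumulation points of its network average are Clarke stationary, and that one of the first $O(\eps^{-3})$ averages is $\eps$-stationary. Their exponent comes from smoothing: the smoothed objective has curvature of order $1/\eps$, and the stepsize shrinks accordingly. We show that the agents can learn this curvature at a constant amortized cost per step, and we determine the optimal number of rounds.

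\subsection{Related works}

Decentralized methods for convex instances of \eqref{opt} go back at least to \cite{SNS}, and a stochastic convex version is treated in \cite{Bai}. For nonconvex instances, the closest work is \cite{LWL}, from which we take the assumptions and the stationarity measure.

In the centralized setting, \eqref{opt} can be written as a nonconvex-concave minimax problem. For that larger class and the related notion of game stationarity, the deterministic first-order complexity is $\Theta(\eps^{-5/2})$ \cite{PZL}; see also \cite{KMZ,ZXS}. For finite maxima, smoothed gradient descent-ascent achieves $O(\eps^{-2})$ under strict complementarity or a rank condition at all stationary points \cite{ZXSL}. Prox-linear methods solve $O(\eps^{-2})$ subproblems without such conditions \cite{CGT,DP}. Each subproblem, however, involves all $n$ gradients. Collecting them takes $nm$ memory and, on a graph of bounded degree, order $n$ rounds per step, although $D$ may be as small as order $\log n$.

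Our methods use several earlier ideas. Lazy updates of barrier weights originate with Karmarkar \cite{Kar}, and barrier methods for nonconvex constraints are analyzed in \cite{HY}. The principle that a matrix-vector product either advances a solver or improves its preconditioner appears in Dunagan and Harvey \cite{DH}. Karmarkar, O'Carroll and Sidford \cite{KOS} amortize such learning over changing subproblems for matrix games. We measure preconditioner quality by the potential of Byrd and Nocedal \cite{BN}. Our second method is related to preconditioning by a similar function \cite{SSZ} and to lazy Hessians \cite{DCJ}. The lower bound adapts the chain and the random rotation of Carmon et al.\ \cite{CDHS}, and splits the chain between distant agents as has been done for finite sums \cite{AS,Sca,LD}.

\subsection{Contributions}

We first develop a barrier preconditioner tracking (BPT) method. As in APDGT, each agent stores $O(m)$ numbers, and each link carries $O(m)$ numbers per round. BPT gives all agents a common, certified $\eps$-stationary point within
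\[
O\bigl(D(L+G\log n)\Delta\,\eps^{-2}\bigr)
\]
rounds (Theorem~\ref{thm:rate}). The hidden constant is absolute, and there is no factor $\log(1/\eps)$. The outputs of the restarted method have the asymptotic properties that \cite{LWL} proves for APDGT (Theorem~\ref{thm:global}). Two mechanisms are responsible. We majorize a barrier with deliberately excessive curvature, so that every change of a weight is paid for by a decrease of the Lyapunov function. We also spread the preconditioner over the network, with two rank-one terms per agent.

We then prove a lower bound of $\Omega(DL\Delta\eps^{-2})$ rounds on every strongly connected network (Theorem~\ref{thm:lower}). Hence BPT has the optimal dependence on both $\eps$ and $D$.

Finally, we remove the remaining factor $1+(G/L)\log n$ at high accuracy. With $O(m)$-size messages and $O(nm)$ memory, $O(DL\Delta\eps^{-2})$ rounds suffice, up to an additive term of order $n\eps^{-3/2}\log(n/\eps)$ (Theorem~\ref{thm:table}).

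Both methods work in exact arithmetic and use exact network sums, which we implement by neighbor communication and include in the round count. APDGT, by comparison, mixes each variable only once per iteration.

\subsection{Organization}

Section~\ref{sec:model} constructs the surrogate and the stationarity certificate. Section~\ref{sec:alg} describes BPT, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:opt} contains the lower bound and the method that attains it. Section~\ref{sec:end} concludes.

\section{Model analysis}\label{sec:model}

\subsection{Blanket assumptions}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms, and $\norm{h}_A^2=h^\top Ah$. From now on, $O(\cdot)$ hides only absolute constants, and $n\ge2$.

\begin{assumption}\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz with $L>0$, and all sublevel sets of $\Phi$ are bounded.
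\end{assumption}

Let $\Phi^\star=\min\Phi$, and let $\Delta>0$ satisfy $\Phi(x_{\rm init})-\Phi^\star\le\Delta$ at the common initial point. The set $\cK=\{x:\Phi(x)\le\Phi^\star+3\Delta\}$ is compact, so there is $G>0$ with $\norm{\nabla f_i}\le G$ on $\cK$ for all $i$. The agents know $L$, $\Delta$ and $G$. We use a gradient tolerance $0<\eps\le G$ and an activity tolerance $0<\delta\le\Delta$. To allow restarts, a run may begin at any $x_0$ with
\begin{equation}\label{eq:start}
\Phi(x_0)\le\Phi^\star+2\Delta .
\end{equation}
The parameters are
\[
p=\lceil3\log_2n\rceil+7,\quad
\theta=\frac{\eps}{256nG},\quad
\rho=\frac{\delta}{4p},\quad
\lambda=2L+\frac{G\eps}{\rho},\quad
\mu=\frac{\eps^2}{\lambda},\quad
R=\frac{\eps}{64\lambda}.
\]
Thus $p\ge10$, $2^{p+1}\ge256n^3$, $LR\le\eps/128$ and $\lambda R^2=\mu/4096$. Costs will be measured by
\begin{equation}\label{eq:N}
N:=\frac{\Delta}{\mu}=\frac{2L\Delta}{\eps^2}+\frac{4pG\Delta}{\eps\delta}\ \ge\ \frac{4pG}{\eps}.
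\end{equation}

\subsection{Barrier surrogate}

A \emph{state} consists of a point $x$, a level $\nu\in\R$, and \emph{anchors} $a_i>0$. The anchor $a_i$ is a recorded value of the slack $\nu-f_i(x)$. Put
\[
\rho_i=\frac{a_i}{p},\qquad
w_i=\theta\Bigl(\frac{\delta}{2a_i}\Bigr)^{p+1},\qquad
c_i=\frac{2w_i}{\lambda\rho_i},\qquad
s_i=\frac{f_i(x)-\nu+a_i}{\rho_i},
\]
so that
\begin{equation}\label{eq:slack}
\nu-f_i(x)=a_i(1-s_i/p).
\end{equation}
With $q(s)=1+s+s^2$, the surrogate and the Lyapunov function are
\[
U=\sum_iw_i\rho_i\,q(s_i),\qquad \fL=\nu+U.
\]
Since $w_i\rho_i$ is a fixed multiple of $a_i^{-p}$, replacing $q(s)$ by $(1-s/p)^{-p}$ would turn $U$ into a multiple of the barrier $\sum_i(\nu-f_i(x))^{-p}$. The regularized Gauss--Newton model of $U/\lambda$ is $M(h)=\ip{b,h}+\frac12\norm{h}_A^2$, where
\begin{equation}\label{eq:model}
b=\frac1\lambda\sum_iw_i(1+2s_i)\nabla f_i(x),\qquad
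A=I+\sum_ic_i\nabla f_i(x)\nabla f_i(x)^\top .
\end{equation}
We call a state \emph{regular} if $x\in\cK$, $\sum_iw_i\le1$, and $|s_i|\le1/8$ for all $i$. Agent $i$ is \emph{light} if $a_i\ge\delta/4$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:scale}
The following statements hold in a regular state.
\begin{enumerate}[(i)]
\item Light agents satisfy $G/\rho_i\le\lambda/\eps$, heavy agents satisfy $w_i\rho_i\ge n^2\mu$, and all agents satisfy $\rho_i\ge\mu$.
\item $|\ip{\nabla f_i(x),h}|/\rho_i\le(\lambda/\eps)\norm{h}_A$ for all $i$ and $h$.
\item $\norm{A}\le3G^2/\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A light agent has $\rho_i\ge\rho\ge G\eps/\lambda\ge\mu$. The product $w_i\rho_i$ decreases in $a_i$, so a heavy agent has
\[
\rho_i\ge w_i\rho_i\ge2^{p+1}\theta\rho\ge n^2\eps\rho/G\ge n^2\mu .
\]
This proves (i), and (ii) follows for light agents because $A\succeq I$. For a heavy agent, the square of the left side of (ii) is at most $\norm{h}_A^2/(c_i\rho_i^2)=\lambda\norm{h}_A^2/(2w_i\rho_i)\le\lambda^2\norm{h}_A^2/\eps^2$. Finally, $\sum_ic_i\le2/(\lambda\mu)=2/\eps^2$ gives (iii).
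\end{proof}

To \emph{reset} agent $i$ means to replace $a_i$ by the current slack, which makes $s_i=0$. The excess curvature of $q$ guarantees that a reset lowers $U$.

\begin{lemma}\label{lem:reset}
If $1/8<|s_i|\le1/4$, then resetting agent $i$ lowers $U$ by at least $w_i\rho_i/320$ and changes $c_i$ by at most $c_i$. Both bounds refer to the values before the reset.
\end{lemma}

\begin{proof}
By \eqref{eq:slack}, the new anchor is positive, $w_i\rho_i$ is multiplied by $(1-s_i/p)^{-p}$, and $c_i$ is multiplied by $(1-s_i/p)^{-p-2}$. For $|s|\le1/4$ and $p\ge10$,
\[
0<(1-s/p)^{-p-2}\le\exp\Bigl(\frac{p+2}{4p-1}\Bigr)\le e^{4/13}<1.4 .
\]
This proves the claim about $c_i$. It also bounds the second derivative of $(1-s/p)^{-p}$ by $1.4(1+1/p)\le1.6$. Taylor's formula gives $q(s_i)-(1-s_i/p)^{-p}\ge s_i^2/5\ge1/320$.
\end{proof}

\subsection{Stationarity measure}

Let $\cI_\delta(x)=\{i:\Phi(x)-f_i(x)\le\delta\}$. The Clarke subdifferential $\partial\Phi(x)$ is the convex hull of the gradients $\nabla f_i(x)$ with $i\in\cI_0(x)$.

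\begin{definition}
A point $x$ is $(\eps,\delta)$-stationary if some probability vector $y$ supported on $\cI_\delta(x)$ satisfies $\norm{\sum_iy_i\nabla f_i(x)}\le\eps$. We call $y$ a certificate. When $\delta=\eps$, the point is called $\eps$-stationary, as in \cite{LWL}.
\end{definition}

Approximate multipliers can be trimmed to a certificate.

\begin{lemma}\label{lem:trim}
Let $x\in\cK$, $y\in\R^n$ and $\cJ\subseteq\cI_\delta(x)$, with $y_i\ge0$ on $\cJ$. Suppose that
\[
\sum_iy_i\ge\frac18,\qquad
\sum_{i\notin\cJ}|y_i|\le\frac{\eps}{64G},\qquad
\Bigl\|\sum_iy_i\nabla f_i(x)\Bigr\|\le\frac{3\eps}{32}.
\]
Then the normalized restriction of $y$ to $\cJ$ certifies that $x$ is $(\eps,\delta)$-stationary.
\end{lemma}

\begin{proof}
We have $\sum_{i\in\cJ}y_i\ge7/64$ and $\norm{\sum_{i\in\cJ}y_i\nabla f_i(x)}\le7\eps/64$.
\end{proof}

The next lemma provides the stopping test of BPT.

\begin{lemma}\label{lem:stop}
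Consider a regular state with $\sum_iw_i\ge1/4$. If $M(d)\ge-2R^2$ and $\norm{b+Ad}\le R$ for some $d$, then $x$ is $(\eps,\delta)$-stationary.
\end{lemma}

\begin{proof}
Let $r=b+Ad$. The identity $0=M(d)-\ip{r,d}+\frac12\norm{d}_A^2$ gives $\frac12\norm{d}_A^2\le2R^2+R\norm{d}_A$, so $\norm{d}_A\le4R$. By Lemma~\ref{lem:scale}(ii), the numbers $u_i=\ip{\nabla f_i(x),d}/\rho_i$ satisfy $|u_i|\le1/16$. Hence
\[
y_i:=w_i(1+2s_i+2u_i)\in[w_i/2,\,3w_i/2],
\]
and $\sum_iy_i\ge1/8$. By \eqref{eq:model}, $\sum_iy_i\nabla f_i(x)=\lambda(r-d)$, which has norm at most $5\eps/64$.

Take $\cJ=\{i:a_i\le\delta/2\}$. All slacks are positive by \eqref{eq:slack}, so $\Phi(x)-f_i(x)\le\nu-f_i(x)\le\delta$ on $\cJ$. Outside $\cJ$ we have $w_i\le\theta$, so $\sum_{i\notin\cJ}y_i\le\frac32n\theta\le\eps/(64G)$. Lemma~\ref{lem:trim} applies.
\end{proof}

\section{Algorithm design}\label{sec:alg}

\subsection{Network setting}\label{sec:net}

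\begin{assumption}\label{as:g}
The agents $1,\dots,n$ are the vertices of a fixed, known, strongly connected directed graph of diameter $D$.
\end{assumption}

This includes all connected undirected networks. In one round, each agent computes locally and then sends $O(m)$ real numbers along each outgoing link.

A \emph{network sum} delivers to every agent the sum of $n$ locally held vectors of length $O(m)$. It takes at most $2D$ rounds: partial sums travel along a shortest-path tree to a fixed vertex, and the total returns along a shortest-path tree out of that vertex. This vertex only adds and forwards. A maximum of scalars is computed in the same way.

Trees can be avoided if a symmetric mixing matrix $W$ as in \cite{LWL} is given. The product of $(W-\xi I)/(1-\xi)$ over the distinct eigenvalues $\xi\ne1$ of $W$ is the averaging matrix. A network sum then takes at most $n-1$ gossip rounds, and a maximum takes $D$ rounds of comparisons between neighbors. The bounds for BPT hold for this implementation with $n-1$ in place of $D$.

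\subsection{Algorithmic framework}

Between two changes of the state, BPT minimizes $M$ by preconditioned gradient steps. It keeps a trial step $d$, the residual $r=b+Ad$, and an approximation $P$ of $A^{-1}$. If a test shows that $P$ is too large or too small in some direction, the iteration repairs $P$ and leaves $d$ unchanged. The matrix $P$ is carried over from one state to the next.

\begin{algorithm}[BPT]\label{alg:bpt}
Set $x=x_0$, $\nu=\Phi(x_0)+\delta/2$, $a_i=\nu-f_i(x_0)$, $P=I$ and $(d,r,j)=(0,b,0)$. In each iteration, perform the first applicable action below, where $v=Pr$ and $\alpha=r^\top Pr$.
\begin{enumerate}[1.]
\item \emph{Level move.} If $\sum_iw_i<1/4$, set $\nu\leftarrow\nu-\mu/8$.
\item \emph{Primal move.} If $j\ge1$ and $M(d)\le-(2-1/j)R^2$, set $x\leftarrow x+\min\{1,R/\norm{d}_A\}\,d$.
\item \emph{Stop.} If $\norm{r}\le R$, return $x$.
\item \emph{Shrinkage.} If $\norm{At}_P^2>2\norm{t}_A^2$ for some $t\in\{v,Pv\}$, set
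\[
P\leftarrow P-\frac{zz^\top}{2\norm{At}_P^2},\qquad z=PAt .
\]
\item \emph{Expansion.} If $\norm{v}_A^2<\alpha/16$, set $P\leftarrow P+zz^\top/\alpha$, where $z=v-Pv$.
\item \emph{Correction.} Set $(d,r,j)\leftarrow(d-v/2,\ r-Av/2,\ j+1)$.
\end{enumerate}
After a move of either kind, reset all agents with $|s_i|>1/8$, and set $(d,r,j)=(0,b,0)$ for the new state. At the end of an iteration, \emph{rebuild} $P\leftarrow A^{-1}$ if an agent that was heavy before the move has just been reset, or if $n$ iterations have passed since the last rebuild (or since the start, if there has been none).
\end{algorithm}

The dependence of the threshold in action 2 on $j$ is used to avoid a logarithmic factor in Lemma~\ref{lem:count}.

\subsection{Compact form}\label{sec:compact}

All agents hold identical copies of $x,\nu,b,d,r,j$, while $a_i$ and $\nabla f_i(x)$ are stored at agent $i$. By \eqref{eq:model}, a product with $A$ is one network sum. The preconditioner is kept in the form
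\[
P=I+\sum_{i=1}^n\bigl(\pm z_iz_i^\top-\tilde z_i\tilde z_i^\top\bigr),
\]
where agent $i$ stores $z_i$, $\tilde z_i$ and the sign. A product with $P$ is therefore one network sum as well. The rank-one term created in the $k$-th iteration after a rebuild, or after the start, is stored as $z_k$. This is possible because $k\le n$.

A rebuild first sets all $z_i$ and $\tilde z_i$ to zero. Then, for $i=1,\dots,n$, agent $i$ announces $g=\sqrt{c_i}\,\nabla f_i(x)$, the network computes $Pg$, and agent $i$ stores $\tilde z_i=Pg/\sqrt{1+g^\top Pg}$. By the Sherman--Morrison formula, this produces $A^{-1}$ with $2n$ network sums.

The values $M(d)=\frac12\ip{b+r,d}$ and $\norm{d}_A^2=\ip{r-b,d}$ are available locally. Actions 4--6 need six products in total. After a move, one network sum provides $b$, $\sum_iw_i$, and the number of heavy agents that were reset. Apart from rebuilds, an iteration thus costs at most six network sums, and each agent uses $O(m)$ memory throughout.

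\section{Convergence analysis}\label{sec:conv}

Assumptions~\ref{as:f} and~\ref{as:g} and condition \eqref{eq:start} are in force in this section.

\subsection{Descent and boundedness of iterates}

\begin{lemma}\label{lem:descent}
At the start of every iteration, the state is regular and $\Phi(x)\le\fL\le\Phi(x_0)+\delta$. A move, together with its resets, lowers $\fL$ by at least
\begin{equation}\label{eq:descent}
\frac{\mu}{8192}+\frac1{320}\sum_{i\ \mathrm{reset}}w_i\rho_i .
\end{equation}
In particular, $\fL$ decreases by at most $3\Delta$ in total, and there are $O(N)$ moves.
\end{lemma}

\begin{proof}
With $\kappa=\theta^{1/(p+1)}\delta/(2p)$ we have $w_i\rho_i=\kappa w_i^{p/(p+1)}$. H\"older's inequality shows that
\begin{equation}\label{eq:holder}
\sum_iw_i<\frac14\quad\Longrightarrow\quad
\sum_iw_i\rho_i\le\frac\kappa4(4n)^{1/(p+1)}\le\frac\kappa2 .
\end{equation}
We prove by induction that
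\begin{equation}\label{eq:inv}
\max_i|s_i|\le1/8,\qquad U\le3\kappa/4,\qquad\fL\le\Phi(x_0)+\delta .
\end{equation}
These conditions imply regularity. Indeed, $q\ge3/4$ gives $\sum_iw_i^{p/(p+1)}\le1$, hence $\sum_iw_i\le1$. Also, \eqref{eq:slack} gives $\Phi(x)<\nu<\fL$, so $x\in\cK$.

Initially $s_i=0$ and $w_i\le\theta$. By \eqref{eq:holder}, $U\le\kappa/2\le\delta/2$, so \eqref{eq:inv} holds. In the induction step we use that $|q'|\le3/2$ on $[-1/4,1/4]$.

A level move raises $s_i$ by $\mu/(8\rho_i)\le1/8$. Before the resets, $U$ has grown by at most $\frac32\cdot\frac\mu8\cdot\frac14$, so $\fL$ has fallen by at least $5\mu/64$. By \eqref{eq:holder}, $U\le q(1/4)\kappa/2<3\kappa/4$ at that moment.

A primal move has step $h=\tau d$, where $0<\tau\le1$, $\norm{h}_A\le R$ and $M(d)\le-R^2$. We claim that $M(h)\le-R^2/2$. This is clear if $\tau=1$. Otherwise $\norm{d}_A=R/\tau$, and
\[
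M(h)=\tau M(d)-\tfrac12\tau(1-\tau)\norm{d}_A^2\le-\Bigl(\tau+\frac{1-\tau}{2\tau}\Bigr)R^2\le-\frac{R^2}{2}.
\]
The move changes $s_i$ by $u_i+e_i$, where $u_i=\ip{\nabla f_i(x),h}/\rho_i$ and $|e_i|\le L\norm{h}^2/(2\rho_i)$. Lemma~\ref{lem:scale} gives $|u_i|\le1/64$ and $|e_i|\le\lambda R^2/(4\mu)\le1/64$. Since $\lambda\ge2L$, the change of $U$ before the resets is at most
\[
\sum_iw_i\rho_i\bigl((1+2s_i)u_i+u_i^2\bigr)+\tfrac34L\norm{h}^2\le\lambda M(h)\le-\frac{\mu}{8192}.
\]
After either move, $|s_i|\le1/4$ for all $i$. Lemma~\ref{lem:reset} now gives \eqref{eq:descent} and \eqref{eq:inv}. The last assertion follows from $\fL\ge\Phi^\star$.
\end{proof}

\subsection{Preconditioner updates}

Let $\xi_1,\dots,\xi_m$ be the eigenvalues of $P^{1/2}AP^{1/2}$. The tracking error of $P$ is measured by the Byrd--Nocedal potential
\[
\Psi=\Psi(P,A)=\tr(PA)-\log\det(PA)-m=\sum_l(\xi_l-1-\log\xi_l),
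\]
in which every summand is nonnegative.

\begin{lemma}\label{lem:prec}
Throughout the run, $0\prec P\preceq I$ and $\norm{P^{-1}}\le6nG^2/\eps^2$. Moreover:
\begin{enumerate}[(i)]
\item A shrinkage or an expansion lowers $\Psi$ by at least $1/4$ and at most doubles $r^\top Pr$.
\item A correction lowers $M(d)$ by an amount in $[\alpha/4,\alpha/2]$ and multiplies $r^\top Pr$ by at most $31/32$.
\item A rebuild sets $\Psi$ to zero and multiplies $r^\top Pr$ by at most $e^{1+\Psi}$, with $\Psi$ taken just before the rebuild.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume inductively that $0\prec P\preceq I$, and write $P^+$ for the updated matrix.

Consider a shrinkage and let $\gamma=\norm{At}_P^2=z^\top P^{-1}z$. Then $P/2\preceq P^+\preceq P$ and $\det P^+=\frac12\det P$. The Cauchy--Schwarz inequality gives
\[
\norm{z}_A^2\ge\frac{(z^\top At)^2}{\norm{t}_A^2}=\frac{\gamma^2}{\norm{t}_A^2}>2\gamma .
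\]
So $\Psi$ changes by at most $-1+\log2<-1/4$. Furthermore, $(P^+)^{-1}=P^{-1}+Att^\top A/\gamma$, and the added term has norm at most $\norm{A}$.

If the shrinkage test fails, then $\norm{t}_A^4\le\norm{t}_{P^{-1}}^2\norm{At}_P^2$ implies $\norm{t}_A^2\le2\norm{t}_{P^{-1}}^2$ for both $t=v$ and $t=Pv$. With $\beta=\norm{v}_A^2\ge\norm{v}^2$, this yields
\begin{equation}\label{eq:fail}
\beta\le2\alpha,\qquad\norm{Pv}_A^2\le2v^\top Pv\le2\beta .
\end{equation}

In an expansion, $\beta<\alpha/16$ and $z=(I-P)v$. We have $zz^\top\preceq(v^\top(I-P)v)(I-P)\preceq\alpha(I-P)$, so $P\preceq P^+\preceq I$. Next,
\[
z^\top P^{-1}z=\alpha-2\norm{v}^2+v^\top Pv\in[7\alpha/8,\,\alpha],
\]
so $P^+\preceq2P$ and $\det P^+\ge\frac{15}8\det P$. By \eqref{eq:fail}, $\norm{z}_A^2\le(1+\sqrt2)^2\beta\le3\alpha/8$. Hence $\Psi$ changes by at most $3/8-\log(15/8)<-1/4$. This proves (i).

In a correction, $\alpha/16\le\beta\le2\alpha$, and $M(d)$ falls by $\alpha/2-\beta/8$. The new value of $r^\top Pr$ is $\alpha-\beta+\frac14\norm{Av}_P^2\le\alpha-\beta/2\le31\alpha/32$. This proves (ii).

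Since $-\log\xi_l\le1+\Psi$ for every $l$, we have $A^{-1}\preceq e^{1+\Psi}P$, which proves (iii). Finally, $A^{-1}\preceq I$, and at most $n$ shrinkages occur before the next rebuild. Lemma~\ref{lem:scale}(iii) then gives $\norm{P^{-1}}\le3(n+1)G^2/\eps^2$.
\end{proof}

\subsection{Tracking errors}

We now bound the damage that a move does to the preconditioner.

\begin{lemma}\label{lem:track}
Consider a move that is not followed by a rebuild, and mark values after its resets by $+$. Then
\[
\Psi^+\le\Bigl(1+\frac2n\Bigr)\Psi+5+\frac{640(\fL-\fL^+)}{\mu}.
\]
\end{lemma}

\begin{proof}
Classify the agents by the state before the move. We have $\norm{x^+-x}\le R$, and no heavy agent is reset. We change $A$ to $A^+$ in two stages.

\emph{Heavy agents.} Write $A=I+B^\top B$, where row $i$ of $B\in\R^{n\times m}$ is $\sqrt{c_i}\,\nabla f_i(x)^\top$. Form $B'$ by evaluating the heavy gradients at $x^+$, and let $A'=I+B'^\top B'$. For a heavy agent, Lemma~\ref{lem:scale}(i) gives $c_i=2w_i^2/(\lambda w_i\rho_i)\le2w_i/(n\eps)^2$. Thus
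\[
\norm{B'-B}_F\le\frac{\sqrt2LR}{n\eps}\le\frac1n .
\]
The matrix $P^{1/2}B^\top BP^{1/2}$ has rank at most $n$ and is dominated by $P^{1/2}AP^{1/2}$. Its trace is therefore bounded by a sum of at most $n$ of the $\xi_l$. Since $\xi\le2(\xi-1-\log\xi)+2$ for $\xi>0$, we obtain $\norm{BP^{1/2}}_F^2\le2\Psi+2n$. Using $P\preceq I$,
\[
\tr\bigl(P(A'-A)\bigr)\le\frac2n\norm{BP^{1/2}}_F+\frac1{n^2}
\le\frac{\norm{BP^{1/2}}_F^2+1}{n}+\frac1{n^2}\le\frac{2\Psi}n+3 .
\]
The gradient of $B\mapsto\log\det(I+B^\top B)$ is $2B(I+B^\top B)^{-1}$. Its singular values are at most one, so its Frobenius norm is at most $\sqrt n$. Hence $|\log\det A'-\log\det A|\le1$, and
\begin{equation}\label{eq:heavy}
\Psi(P,A')\le(1+2/n)\Psi+4 .
\end{equation}

\emph{Light agents.} Concavity of $\log\det$ and the bound $\norm{P-(A^+)^{-1}}\le1$ give
\[
\Psi(P,A^+)-\Psi(P,A')\le\tr\bigl((P-(A^+)^{-1})(A^+-A')\bigr)\le\norm{A^+-A'}_* .
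\]
For a light agent, Lemma~\ref{lem:scale}(i) gives $c_iG\le2w_i/\eps$ and $c_iG^2\le2w_i\rho_i/\mu$. Both $x$ and $x^+$ lie in $\cK$. Updating the light gradients thus contributes at most $\sum_{i\ \rm light}2c_iGLR\le4LR/\eps\le1$ to the nuclear norm. By Lemma~\ref{lem:reset} and \eqref{eq:descent}, updating the coefficients contributes at most
\[
\sum_{i\ \rm reset}c_iG^2\le\frac2\mu\sum_{i\ \rm reset}w_i\rho_i\le\frac{640(\fL-\fL^+)}{\mu}.
\]
Adding these bounds to \eqref{eq:heavy} proves the lemma.
\end{proof}

\subsection{Lyapunov argument}

The decrease of $\fL$ pays for the growth of $\Psi$, and the decrease of $\Psi$ pays for the iterations between moves.

\begin{lemma}\label{lem:count}
BPT stops after $O(N)$ iterations and $O(N)$ network sums. Its output is $(\eps,\delta)$-stationary.
\end{lemma}

\begin{proof}
\emph{Total growth of $\Psi$.} We record $\Psi$ at the start of each iteration. Initially all agents are light and $w_i\le\theta$, so $\Psi\le\tr(A-I)\le2n\theta G/\eps\le1$. Only the moves covered by Lemma~\ref{lem:track} can increase $\Psi$.

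The rebuilds divide the run into periods of at most $n$ iterations. For one period, let $\Xi$ be the initial value of $\Psi$ plus the sum of the terms $5+640(\fL-\fL^+)/\mu$ over its moves. Lemma~\ref{lem:track} gives $\Psi\le(1+2/n)^n\Xi\le e^2\Xi$ during the period. The increases of $\Psi$ in the period therefore sum to at most $(2e^2+1)\Xi$. Every period but the first starts with $\Psi=0$. By Lemma~\ref{lem:descent}, the increases of $\Psi$ over the whole run sum to $O(N)$. Since $\Psi\ge0$, so do its decreases.

\emph{Length of a phase.} A phase is a maximal sequence of iterations that start in the same state; it ends with a move or with the stop. Let $V$ be the decrease of $\Psi$ during the iterations of the phase that perform actions 4--6. The phase has at most $4V$ shrinkages and expansions. Let $\alpha_j$ be the value of $\alpha$ at its $j$-th correction, and suppose that a $J$-th correction occurs with $J\ge2$.

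The first correction did not trigger a move, so $\alpha_1<4R^2$ by Lemma~\ref{lem:prec}(ii). Once $P=A^{-1}$, neither action 4 nor action 5 applies. Hence at most one rebuild changes $P$ between the first and the $J$-th correction. Lemma~\ref{lem:prec} and $\log2\le3/4$ now give
\begin{equation}\label{eq:alpha}
\alpha_J\le4R^2\exp\Bigl(1+3V-\frac{J-1}{32}\Bigr).
\end{equation}
At every correction $\norm{r}>R$, so $\alpha_J\ge R^2\eps^2/(6nG^2)$. Thus $J=O(V+\log(nG/\eps))$. In particular, every phase is finite, and the method stops. We use this estimate for the last phase only; by \eqref{eq:N}, the logarithm is $O(N)$.

Suppose instead that the $J$-th correction triggers a primal move. The test in action 2 failed for $J-1$ and holds for $J$, so
\[
\frac{\alpha_J}2\ge\Bigl(\frac1{J-1}-\frac1J\Bigr)R^2\ge\frac{R^2}{J^2}.
\]
With \eqref{eq:alpha}, this gives $(J-1)/32\le1+3V+\log(2J^2)$, and so $J=O(1+V)$. A phase ending with a level move has a single iteration. There are $O(N)$ phases, and their values $V$ sum to $O(N)$. Hence there are $O(N)$ iterations.

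\emph{Communication and output.} Periodic rebuilds cost $2n$ network sums per $n$ iterations. By \eqref{eq:descent} and Lemma~\ref{lem:scale}(i), heavy agents are reset at most $960N/n^2$ times, so the other rebuilds cost $O(N)$ sums. Section~\ref{sec:compact} accounts for the remaining sums. At the stop, actions 1 and 2 do not apply. Thus $\sum_iw_i\ge1/4$ and $M(d)\ge-2R^2$, and Lemma~\ref{lem:stop} applies.
\end{proof}

\subsection{Global convergence and round complexity}

Let $x^0=x_{\rm init}$. For $k\ge1$, \emph{restarted BPT} runs Algorithm~\ref{alg:bpt} from $x^{k-1}$ with both tolerances equal to $\eps_k=2^{-k}\min\{G,\Delta\}$. Denote the output by $x^k$ and its certificate by $y^k$.

\begin{theorem}\label{thm:global}
Under Assumptions~\ref{as:f} and~\ref{as:g}, restarted BPT has the following properties.
\begin{enumerate}[(i)]
\item All primal iterates lie in the compact set $\cK$.
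\item For every accumulation point $x^\star$ of $\{x^k\}$, a subsequence of $(x^k,y^k)$ converges to $(x^\star,y^\star)$, where $y^\star$ is a probability vector supported on $\cI_0(x^\star)$.
\item Every accumulation point $x^\star$ of $\{x^k\}$ satisfies $0\in\partial\Phi(x^\star)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By induction and Lemma~\ref{lem:descent}, $\Phi(x^k)\le\Phi(x^0)+\sum_{l=1}^k\eps_l\le\Phi^\star+2\Delta$. So every run satisfies \eqref{eq:start}, stays in $\cK$, and stops by Lemma~\ref{lem:count}. Given $x^\star$, choose a subsequence along which $x^k\to x^\star$ and $y^k\to y^\star$. Passing to the limit in
\[
0\le y_i^k\bigl(\Phi(x^k)-f_i(x^k)\bigr)\le\eps_k,\qquad
\Bigl\|\sum_iy_i^k\nabla f_i(x^k)\Bigr\|\le\eps_k
\]
proves (ii) and (iii).
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, and let $0<\eps\le G$ and $0<\delta\le\Delta$. Started at $x_{\rm init}$, BPT gives all agents the same $(\eps,\delta)$-stationary point within
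\[
O\Bigl(D\Bigl(\frac{L\Delta}{\eps^2}+\frac{G\Delta\log n}{\eps\delta}\Bigr)\Bigr)
\]
rounds. Each agent uses $O(m)$ memory and $O(N)$ evaluations of its function and gradient. For restarted BPT and every $0<\eps\le\min\{G,\Delta\}$, the latest output is $\eps$-stationary at all times after
\[
O\bigl(D(L+G\log n)\Delta\,\eps^{-2}\bigr)\quad\text{rounds.}
\]
\end{theorem}

\begin{proof}
The first part follows from Lemma~\ref{lem:count}, \eqref{eq:N}, and Sections~\ref{sec:net} and~\ref{sec:compact}. For the second part, let $k\ge1$ be the least index with $\eps_k\le\eps$. Then $\eps_k\ge\eps/2$, so $\sum_{l\le k}\eps_l^{-2}=O(\eps^{-2})$. The points $x^k,x^{k+1},\dots$ are all $\eps$-stationary.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Lower bound}

Here we allow a much larger class of methods. The agents may share a random seed and send messages of any size. In each round, before sending, an agent may make up to $Q$ adaptive queries to its own value and gradient, where $Q$ is any finite number. After each round the method outputs a point, which may be any measurable function of the seed and of all answers received so far by all agents. This class contains APDGT with its network average, as well as our methods.

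\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Fix a network satisfying Assumption~\ref{as:g} and numbers $Q\ge1$, $L,\Delta>0$, $0<\delta\le\Delta$ and $0<\eps\le c\sqrt{L\Delta}$. Then there are a dimension $m$ and a distribution of instances satisfying Assumption~\ref{as:f}, with $x_{\rm init}=0$, initial gap at most $\Delta$ and $G=C\sqrt{L\Delta}$, such that for every method, with probability at least $1/2$, no output of the first $cDL\Delta\eps^{-2}$ rounds is $(\eps,\delta)$-stationary.
\end{theorem}

\begin{proof}
\emph{Construction.} Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Following \cite{CDHS}, define the link
\[
\psi(s,t)=\omega(-s)(2-\arctan t)-\omega(s)(2+\arctan t).
\]
It satisfies $|\psi|\le4$ and has bounded first and second derivatives. Both partial derivatives are nonpositive, and $\partial_t\psi\le-1/2$ when $|s|\ge1\ge|t|$. For $|s|\le1/2$, both $\psi$ and $\nabla\psi$ vanish.

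Write $x=(t,z)\in\R\times\R^{m-1}$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal system in $\R^{m-1}$. For a radius $\bar R$, put $\Gamma(z)=(1-\omega(\norm{z}/(2\bar R)))z$. This map is the identity for $\norm{z}\le\bar R$ and has norm at most $2\bar R$. Its first and second derivatives have operator norms $O(1)$ and $O(1/\bar R)$. Set $\zeta_0=1$, $\zeta_j=\ip{u_j,\Gamma(z)}$, and
\[
h_+=\sum_{j\le T\ \rm odd}\psi(\zeta_{j-1},\zeta_j),\qquad
h_-=\sum_{j\le T\ \rm even}\psi(\zeta_{j-1},\zeta_j),\qquad
\tilde f_\pm=\pm t+\frac{\norm{z}^2}{32}+h_\pm .
\]
Links of the same parity involve disjoint pairs of the $\zeta_j$. Hence $\norm{\nabla h_\pm}\le C_1\sqrt T$ and $\norm{\nabla^2h_\pm}=O(1+\sqrt T/\bar R)$, with an absolute constant $C_1\ge1$. Choose $\bar R=32C_1\sqrt T$. Then $\tilde f_\pm$ are $C_2$-smooth for an absolute constant $C_2$.

\emph{Large gradients.} We claim that if $|\zeta_T|<1$, every vector $g=y\nabla\tilde f_++(1-y)\nabla\tilde f_-$ with $y\in[0,1]$ has norm at least $1/16$. The $t$-component of $g$ is $2y-1$, so we may assume that $1/4\le y\le3/4$. If $\norm{z}\ge\bar R$, then $\norm{g}\ge\bar R/16-C_1\sqrt T\ge1$. Otherwise $\Gamma$ is the identity near $z$. For the least $j\ge1$ with $|\zeta_j|<1$, we then have $\ip{g,(0,u_j)}\le\frac1{16}-\frac14\cdot\frac12=-\frac1{16}$, which proves the claim.

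\emph{Scaling.} Let $\gamma=32C_2\eps/L$, $S=32\eps\gamma$ and $T=\lfloor\Delta/(8S)\rfloor$. For small $c$ we have $T\ge2$. Choose agents $o_+$ and $o_-$ such that the distance from $o_+$ to $o_-$ is $D$. Give them the $L$-smooth functions $f_\pm(x)=S\tilde f_\pm(x/\gamma)$, and give all other agents the constant $-4TS-2\delta$. For $x=\gamma(t,z)$,
\[
\Phi(x)/S\ge|t|+\norm{z}^2/32-4T,\qquad\Phi(0)/S\le4T .
\]
So $\Phi$ is level-bounded, the initial gap is at most $8TS\le\Delta$, and the constant functions are never $\delta$-near-active. On $\cK$ we have $\norm{z}=O(\sqrt T)$, so the gradients there are $O(\eps\sqrt T)=O(\sqrt{L\Delta})$. By the claim, a point with $|\zeta_T|<1$ is not $(\eps,\delta)$-stationary, because all convex combinations of $\nabla f_\pm$ have norm at least $2\eps$.

\emph{Propagation of information.} Let $o_j$ be the owner of link $j$. Put $k_1=1$ and $k_{j+1}=k_j+\operatorname{dist}(o_j,o_{j+1})$, so that $k_T-1\ge D\lfloor T/2\rfloor$. Consider a modified run in which link $j$ is omitted from all oracle answers before round $k_j$.

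In this run, $u_j$ first enters an answer at $o_j$ in round $k_j$ or later, and this answer cannot influence $o_{j+1}$ before round $k_{j+1}$. Hence the queries of $o_{j+1}$ before round $k_{j+1}$ depend only on the seed and $u_1,\dots,u_{j-1}$. Likewise, the outputs before round $k_T$ depend only on the seed and $u_1,\dots,u_{T-1}$.

Conditionally on $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension at least $m-T$. By Chebyshev's inequality, each of the above queries has $|\zeta_j|>1/2$ with probability at most $16\bar R^2/(m-T)$. The same bound holds for $|\zeta_T|>1/2$ at each of the above outputs. There are at most $TQk_T$ such events, so for large $m$, with probability at least $1/2$, none occurs.

In that case every omitted link has zero value and gradient at the query in question. By induction on the queries, the true run coincides with the modified run before round $k_T$. None of its first $D\lfloor T/2\rfloor$ outputs is then $(\eps,\delta)$-stationary. Since $T$ is of order $L\Delta/\eps^2$, the theorem follows.
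\end{proof}

\subsection{Attaining the lower bound}

With $O(nm)$ memory, each agent can keep a \emph{table} of all linearizations $\ell_i(x)=f_i(\hat x)+\ip{\hat g_i,x-\hat x}$, where $\hat g_i=\nabla f_i(\hat x)$. Distributing a table takes $n+2D=O(n)$ rounds with messages of size $O(m)$. To see this, time the packet of agent $i$ to reach the fixed vertex of Section~\ref{sec:net} in round $D+i$, and forward it at once along the outgoing tree. No link carries more than two packets in a round.

We show that one table serves for many steps. Let
\[
\varrho=\frac{\delta}{\log(1/\theta)},\quad
\eta=\min\Bigl\{\frac1{800},\frac{L\varrho}{G\eps}\Bigr\},\quad
\hat R=\sqrt{\frac{\eta\varrho}{L}},\quad
\sigma_0=\frac{\min\{\eps^2/L,\varrho\}}{1600}.
\]
We use the standard smoothing $F(x)=\varrho\log\sum_ie^{f_i(x)/\varrho}$, which satisfies $\Phi\le F\le\Phi+\delta$, and write $\phi(u)=e^u-1-u\ge0$.

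\begin{algorithm}[Table method]\label{alg:table}
Start at $x=x_{\rm init}$ and repeat the following steps.
\begin{enumerate}[1.]
\item If there is no table yet or $\norm{x-\hat x}>\hat R$, distribute the table at $\hat x=x$.
\item Obtain $F(x)$ and $\nabla F(x)$ by one network sum. Set $\hat\pi_i=\exp((\ell_i(x)-F(x))/\varrho+\eta/2)$.
\item Each agent computes locally the minimizer $d$ of the strongly convex function
\[
\hat M(d)=\ip{\nabla F(x),d}+\varrho\sum_i\hat\pi_i\,\phi\bigl(\ip{\hat g_i,d}/\varrho\bigr)+\frac L2\norm{d}^2 .
\]
\item Set $\sigma=-\hat M(d)$ and $x\leftarrow x+d$. If $\sigma\le\sigma_0$, return $x$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:table}
Every iteration of Algorithm~\ref{alg:table} satisfies $L\norm{d}^2\le2\sigma$ and $F(x+d)\le F(x)-\sigma/2$. If $\sigma\le\sigma_0$, then $x^+=x+d$ is $(\eps,\delta)$-stationary.
\end{lemma}

\begin{proof}
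Let $g_i=\nabla f_i(x)$ and $\pi_i=e^{(f_i(x)-F(x))/\varrho}$, so that $\sum_i\pi_i=1$ and $\nabla F(x)=\sum_i\pi_ig_i$. Smoothness gives $\norm{g_i-\hat g_i}\le L\hat R$ and $|f_i(x)-\ell_i(x)|\le\eta\varrho/2$. Hence $\pi_i\le\hat\pi_i\le e^\eta\pi_i$. Put
\[
u_i=\ip{\hat g_i,d}/\varrho,\qquad v_i=\ip{g_i-\hat g_i,d}/\varrho,\qquad\tau=\sqrt{\sigma/\varrho}.
\]

\emph{Size of the step.} Since $u+\phi(u)\ge-1$, we have $\hat M(d)\ge-\varrho-L\hat R\norm{d}+\frac L2\norm{d}^2\ge-2\varrho$. Thus $\tau^2\le2$. The optimality condition is
\begin{equation}\label{eq:opt}
\sum_i\pi_ig_i+\sum_i\hat\pi_i(e^{u_i}-1)\hat g_i+Ld=0 .
\end{equation}
Taking its inner product with $d$ gives $\sigma=\varrho\sum_i\hat\pi_i(u_ie^{u_i}-e^{u_i}+1)+\frac L2\norm{d}^2$. Moreover, $ue^u-e^u+1=(e^{u/2}-1)^2+2e^u\phi(-u/2)$. Therefore
\begin{equation}\label{eq:hell}
L\norm{d}^2\le2\sigma,\qquad|v_i|\le\sqrt{2\eta}\,\tau\le\frac\tau{20},\qquad\sum_i\hat\pi_i(e^{u_i/2}-1)^2\le\tau^2 .
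\end{equation}
From $|e^u-1|\le(e^{u/2}-1)^2+2|e^{u/2}-1|$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\sum_i\hat\pi_i|e^{u_i}-1|\le\tau^2+2e^{\eta/2}\tau\le4\tau .
\end{equation}

\emph{Descent.} Smoothness of the $f_i$, the inequality $\log s\le s-1$, and $\pi_i\le\hat\pi_i$ give
\[
F(x^+)-F(x)\le\frac L2\norm{d}^2+\ip{\nabla F(x),d}+\varrho\sum_i\hat\pi_i\phi(u_i+v_i).
\]
We have $\phi(u+v)=\phi(u)+(e^u-1)(e^v-1)+\phi(v)$. For $|v|\le1$, also $|e^v-1|\le2|v|$ and $\phi(v)\le v^2$. By \eqref{eq:hell} and \eqref{eq:tv}, the right side above is at most
\[
-\sigma+\varrho\tau^2\Bigl(\frac25+\frac{e^\eta}{400}\Bigr)\le-\frac\sigma2 .
\]
In particular, all iterates lie in $\cK$.

\emph{Certificate.} Let $\sigma\le\sigma_0$, so that $\tau\le1/40$ and $\sqrt{L\sigma}\le\eps/40$. Define $y_i=\pi_i+\hat\pi_i(e^{u_i}-1)$. By \eqref{eq:tv}, $\sum_iy_i\ge0.9$ and $\sum_i|y_i|\le1.1$. By \eqref{eq:opt},
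\[
\Bigl\|\sum_iy_i\nabla f_i(x^+)\Bigr\|\le2.1L\norm{d}+4\tau L\hat R\le(2.1\sqrt2+4\sqrt\eta)\sqrt{L\sigma}\le\frac{3\eps}{32}.
\]
If $y_i<0$, then $e^{u_i}<1-\pi_i/\hat\pi_i\le\eta$, and so $|y_i|\le\eta\hat\pi_i\le2\eta\hat\pi_i(e^{u_i/2}-1)^2$. The negative entries thus have total size at most $2\eta\tau^2\le\eps/(800G)$.

Finally, $\varrho(u_i+v_i)\le f_i(x^+)-f_i(x)+\sigma$ and $F(x)\ge\Phi(x^+)$. It follows that
\[
y_i\le\hat\pi_ie^{u_i}\le e^{\eta+\tau^2+\tau/20}\,e^{(f_i(x^+)-\Phi(x^+))/\varrho},
\]
which is at most $2\theta$ for $i\notin\cI_\delta(x^+)$. As $2n\theta=\eps/(128G)$, Lemma~\ref{lem:trim} applies with $\cJ=\{i\in\cI_\delta(x^+):y_i\ge0\}$.
\end{proof}

\begin{theorem}\label{thm:table}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, let $0<\delta=\eps\le\min\{G,\Delta\}$, and put $\Lambda=\log(256nG/\eps)$. With messages of size $O(m)$, Algorithm~\ref{alg:table} returns an $\eps$-stationary point within
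\[
O\Bigl(\frac{DL\Delta}{\eps^2}+\frac{n\Delta\sqrt{(L+G\Lambda)\Lambda}}{\eps^{3/2}}\Bigr)\quad\text{rounds.}
\]
\end{theorem}

\begin{proof}
Here $\varrho=\eps/\Lambda$. Let $N'=\Delta\eps^{-3/2}\sqrt{(L+G\Lambda)\Lambda}$, and note that $N'\ge\Delta/\varrho\ge1$. By Lemma~\ref{lem:table}, the values $\sigma$ sum to at most $4\Delta$. There are thus at most $1+4\Delta/\sigma_0=O(L\Delta/\eps^2+N')$ iterations, each costing $O(D)$ rounds apart from the tables. Since $D\le n$, it remains to show that $O(N')$ tables are distributed.

If $\varrho\le\eps^2/L$, the number of iterations is itself $O(N')$. Otherwise $L\sigma_0=\eps^2/1600$, and every step but the last satisfies $\norm{d}\le\sqrt{2\sigma/L}\le\sigma\sqrt{2/(L\sigma_0)}$. These steps have total length $O(\Delta/\eps)$. Each new table requires a displacement larger than $\hat R$, and $\hat R^{-2}\le(800L+G\Lambda)\Lambda/\eps$. The number of tables is therefore $1+O(\Delta/(\eps\hat R))=O(N')$.
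\end{proof}

Fix a network and constants $L$, $\Delta$ and $G\ge C\sqrt{L\Delta}$. Theorems~\ref{thm:lower} and~\ref{thm:table} show that, for all sufficiently small $\eps$, the optimal number of rounds in the worst case over dimensions and instances is
\[
\Theta\bigl(DL\Delta\,\eps^{-2}\bigr),
\]
with absolute constants on both sides.

\section{Conclusion}\label{sec:end}

The round complexity of decentralized nonconvex finite-max optimization is of order $\eps^{-2}$, as for smooth minimization. This improves the $O(\eps^{-3})$ bound of \cite{LWL} with no further assumption on the functions and with the same order of memory and message size. At high accuracy, the optimal number of rounds depends on the network only through its diameter.

Two questions remain open here. We do not know whether the factor $1+(G/L)\log n$ can be removed with $O(m)$ memory per agent. We also have not analyzed rounding errors or inexact network sums, which would be needed for an extension to time-varying networks.

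\begin{thebibliography}{99}
\small
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{Bai} H. Bai, J. Sun, Q. Cheng, Y. Wan, and L. Zhang. Group distributionally robust optimization over decentralized networks. arXiv:2610.29261, 2026.
\bibitem{BN} R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26, 1989.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem{DCJ} N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.
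\bibitem{DP} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178, 2019.
\bibitem{DH} J. Dunagan and N. J. A. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. \emph{STOC}, 2007.
\bibitem{HY} O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{Kar} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.
\bibitem{KMZ} S. Ke, S. Mei, and J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.
\bibitem{LD} Y. Lu and C. De Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
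\bibitem{LWL} Z. Luo, L. Wang, and X. Liu. Beyond finite-sum optimization: A primal-dual method for decentralized finite-max optimization. arXiv:2610.26555, 2026.
\bibitem{PZL} S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{SSZ} O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem{SNS} K. Srivastava, A. Nedi\'c, and D. Stipanovi\'c. Distributed min-max optimization in networks. \emph{International Conference on Digital Signal Processing}, 2011.
\bibitem{ZXSL} J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. \emph{NeurIPS}, 2020.
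\bibitem{ZXS} M. Zhang, Z. Xu, and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
\end{thebibliography}

\end{document}
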